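\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}{\mathrm{tr}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Sharpness of Gaussian Width Bounds for Structured Matrix Recovery\\ via Reverse Sub-Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the generalized Dantzig selector under sub-Gaussian measurements rest on an upper bound: the expected dual norm of a measurement is at most a constant times a Gaussian width. In this paper we determine, for every norm, how much this bound can lose. The largest loss over all sub-Gaussian measurements, with arbitrary dependence among the entries, is of order $\sqrt{\log m}$, where $m$ measures the size of the cubes in the dual space. In particular, the Maurey--Pisier equivalence of Rademacher and Gaussian averages under finite cotype extends to all sub-Gaussian vectors. With $n$ measurements, the largest possible saving in the regularization parameter is a factor of order $\sqrt{1+(\log m)/n}$. For isotropic measurements, we characterize the smallest attainable expected dual norm by Gaussian widths alone. For unitarily invariant norms, we compute $\log m$ from the symmetric gauge and show that isotropic measurements save only a constant. The trace norm and the spectral $k$-support norm serve as examples.
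\end{abstract}

\section{Introduction}
\label{sec:intro}
Many estimation problems ask for a structured matrix $\Theta^*\in\R^{d\times p}$, given the linear observations
\begin{equation}
y_i=\langle \Theta^*,X_i\rangle+\omega_i,\qquad i=1,\ldots,n,
\end{equation}
where $\langle A,B\rangle=\tr(A^TB)$. If the structure is encoded by a norm $R$, with dual norm $R^*$ and unit ball $\Omega_R$, one may use the generalized Dantzig selector (GDS) \cite{chcb14,calr16},
\begin{equation}
\hat\Theta=\argmin_{\Theta}\ R(\Theta)\quad\text{s.t.}\quad R^*\Big(\sum_{i=1}^n(\langle X_i,\Theta\rangle-y_i)X_i\Big)\le\lambda_n .
\end{equation}
Chen and Banerjee \cite{chba16} analyzed this estimator for arbitrary norms and isotropic sub-Gaussian measurements, whose entries may be dependent. Their error bound is proportional to $\lambda_n$, and it requires
\begin{equation}
\label{eq:lambda}
\lambda_n\ge R^*\Big(\sum_{i=1}^n\omega_iX_i\Big).
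\end{equation}
They show that $\lambda_n$ of order $\sqrt n\,w(\Omega_R)$ suffices, where $w$ is the Gaussian width. The underlying tool is Talagrand's comparison theorem \cite{tala14}. For a $\kappa$-sub-Gaussian $X$ with covariance $\Sigma$ and a standard Gaussian $G$, it gives
\begin{equation}
\label{eq:talagrand}
\E R^*(X)\le C\kappa\, w_\Sigma(\Omega_R),\qquad w_\Sigma(\Omega_R)\triangleq\E R^*(\Sigma^{1/2}G).
\end{equation}
This inequality can be loose. If $R$ is the entrywise $\ell_1$ norm and $X$ is a matrix of independent signs, then $R^*(X)=1$, while the width is of order $\sqrt{\log(2dp)}$. We ask how loose it can be for a given norm.

Previous work answers this question under additional structure. For Rademacher series, Maurey and Pisier \cite{mapi76} proved that \eqref{eq:talagrand} can be reversed with a dimension-free constant exactly in spaces of finite cotype. Their argument uses the independence of the signs. For log-concave vectors, reverse comparisons with logarithmic losses in the dimension were obtained by Bizeul and Klartag \cite{bikl25}, complementing Eldan and Lehec \cite{elle14}; see also \cite{harge26}, which treats sums. For general sub-Gaussian vectors, \eqref{eq:talagrand} and trace duality give a reverse bound for second moments that loses the $K$-convexity constant \cite{pisi89}. That constant can be of order $\log(dp)$, and it is unbounded even when $R^*$ is the trace norm. Related lower bounds of Sidon type for bounded sub-Gaussian systems appear in \cite{bole17,pisi17}. On the statistical side, \cite{chba15} gives lower bounds on the geometric measures themselves, which does not decide whether a particular measurement ensemble attains them.

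In this work, we reverse \eqref{eq:talagrand} for all norms and all sub-Gaussian measurements. The answer depends on the \emph{cube index} $m_R$, the smallest integer $m\ge1$ such that
\begin{equation}
\label{eq:cube}
\E R^*\Big(\sum_{i=1}^m\eps_ix_i\Big)\ge\frac2m\sum_{i=1}^mR^*(x_i)\qquad\text{for all }x_1,\ldots,x_m\in\R^{d\times p},
\end{equation}
where the $\eps_i$ are independent uniform signs. The basis of $\ell_\infty^m$ violates \eqref{eq:cube}, which explains the name. Our main result (Theorem \ref{theo:main}) gives
\begin{equation}
\label{eq:headline}
w_\Sigma(\Omega_R)\le C\kappa^2\sqrt{\log m_R}\ \E R^*(X).
\end{equation}
For \emph{every} norm, the factor $\sqrt{\log m_R}$ is attained by a Rademacher series with a suitable covariance. Thus, for fixed $\kappa$, dependence among the entries increases the worst loss by at most a constant. The index $m_R$ is at most $8dp$, and it is bounded independently of the dimension under finite cotype. With $n$ measurements, \eqref{eq:lambda} forces $\lambda_n$ to be at least of order $n\,w_\Sigma(\Omega_R)/\sqrt{n+\log m_R}$, and this is sharp for every $R$ and $n$. Hence the choice in \cite{chba16} has the optimal order once $n\ge\log m_R$.

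We also characterize the smallest value of $\E R^*(X)$ over \emph{isotropic} sub-Gaussian $X$ (Theorem \ref{theo:iso}). For unitarily invariant norms, we reduce $m_R$ to a simple quantity for vectors (Theorem \ref{theo:block}). Our proofs build on the convex-order comparison of van Handel \cite{vanh25} and the coupling of Hua, Song and Tudose \cite{hust26}.

Section \ref{sec:det} contains the deterministic analysis, and Section \ref{sec:prelim} collects the probabilistic tools. The lower bounds and matching constructions are in Section \ref{sec:lower}. Section \ref{sec:example} works out two examples, and Section \ref{sec:conc} concludes.

\section{Deterministic Analysis}
\label{sec:det}
We assume $d\le p$ and identify $\R^{d\times p}$ with $\R^N$, $N=dp$, when the matrix structure plays no role. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. A unitarily invariant norm has the form $R(\Theta)=f(\sigma(\Theta))$, where $f$ is a symmetric gauge on $\R^d$ and $\sigma(\Theta)$ lists the singular values in decreasing order. Its dual is $f^*(\sigma(\Theta))$. The singular value inequalities used below are in \cite{bhat97}.

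Let $\mathcal E_R(\Theta^*)=\cone\{\Delta: R(\Theta^*+\Delta)\le R(\Theta^*)\}$, and let $\Psi_R(\Theta^*)$ be the supremum of $R(\Delta)/\|\Delta\|_F$ over this cone. If \eqref{eq:lambda} holds and $\sum_i\langle X_i,\Delta\rangle^2\ge\alpha\|\Delta\|_F^2$ on the cone, then \cite[Theorem 1]{chba16} states that
\begin{equation}
\label{eq:gds}
\|\hat\Theta-\Theta^*\|_F\le 2\Psi_R(\Theta^*)\lambda_n/\alpha .
\end{equation}
For unitarily invariant norms, the first factor can be identified exactly, by the argument that \cite{omfh11} used for null space conditions.

\begin{lemm}
\label{lem:compat}
If $R=f\circ\sigma$ and $\sigma^*=\sigma(\Theta^*)\neq0$, then $\Psi_R(\Theta^*)=\Psi_f(\sigma^*)$, where $\Psi_f$ is the corresponding quantity for vectors.
\end{lemm}
\begin{proof}
If $R(\Theta^*+\Delta)\le R(\Theta^*)$, Mirsky's inequality gives $f(\sigma^*-\sigma(\Delta))\le R(\Theta^*+\Delta)\le f(\sigma^*)$. So $-\sigma(\Delta)$ lies in the vector cone and has the same ratio of norms as $\Delta$. For the converse, take $\Delta$ diagonal in the singular bases of $\Theta^*$.
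\end{proof}

Our main subject is the factor $\lambda_n$. We begin with the basic properties of the cube index.

\begin{lemm}
\label{lem:cube}
We have $2\le m_R\le8N$. If $m=m_R^j$ for an integer $j\ge1$, then for all $x_1,\ldots,x_m$,
\begin{equation}
\label{eq:amplify}
\E R^*\Big(\sum_{i=1}^m\eps_ix_i\Big)\ge\frac{2^j}m\sum_{i=1}^mR^*(x_i).
\end{equation}
\end{lemm}
\begin{proof}
Clearly $m=1$ violates \eqref{eq:cube}. John's theorem gives a Euclidean norm with $|x|\le R^*(x)\le\sqrt N|x|$. By the Khintchine--Kahane inequality,
\[
\E R^*\Big(\sum_{i\le m}\eps_ix_i\Big)\ge\Big(\frac12\sum_{i\le m}|x_i|^2\Big)^{1/2}\ge\frac1{\sqrt{2mN}}\sum_{i\le m}R^*(x_i),
\]
so $m=8N$ satisfies \eqref{eq:cube}. For \eqref{eq:amplify}, split the sum into $m_R$ equal groups and multiply each group by a new sign, which preserves the distribution. Then apply \eqref{eq:cube} to the new signs and use induction.
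\end{proof}

\noindent\textbf{Remark:} If $R^*$ has cotype $q$, meaning that $(\sum_iR^*(x_i)^q)^{1/q}\le C_q\E R^*(\sum_i\eps_ix_i)$ for all finite families, then $m_R\le\lceil(2C_q)^q\rceil$. Conversely, a Banach space without finite cotype contains almost isometric copies of every $\ell_\infty^m$ \cite{mapi76}, so the cube indices of its finite-dimensional subspaces are unbounded.

\begin{defn}
For a symmetric gauge $f$, let $\beta_f(m)=\frac1m\sup f(v_1+\cdots+v_m)$, where the $v_i\in\R^d$ have disjoint, possibly empty, supports and $f(v_i)\le1$. The \emph{block index} $b_f$ is the smallest $m$ with $\beta_f(m)\le1/2$.
\end{defn}

Grouping the vectors shows that $\beta_f(mm')\le\beta_f(m)\beta_f(m')$. Also $2\le b_f\le2d$. The next theorem is a quantitative version of the transfer of cotype to unitary ideals \cite{gato83}. We use the noncommutative Khintchine inequality \cite{lupi91,hamu07} in the form
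\begin{equation}
\label{eq:nck}
\sum_i\langle a_i,z_i\rangle\le2\,\E\Big\|\sum_i\eps_ia_i\Big\|_{\tn}\cdot\max\Big\{\Big\|\sum_iz_iz_i^T\Big\|_{\op},\Big\|\sum_iz_i^Tz_i\Big\|_{\op}\Big\}^{1/2}.
\end{equation}

\begin{theo}
\label{theo:block}
If $R=f\circ\sigma$, then $b_f\le m_R\le b_f^6$.
\end{theo}
\begin{proof}
Let $m<b_f$. There are disjointly supported $v_i$ with $f(v_i)\le1$, and a vector $z$ with $f^*(z)=1$, such that $\langle z,\sum_iv_i\rangle>m/2$. Let $x_i$ be the diagonal matrix formed from the restriction of $z$ to the support of $v_i$. Then $R^*(\sum_i\eps_ix_i)\le1$ and $\sum_iR^*(x_i)>m/2$, so \eqref{eq:cube} fails. This proves $m_R\ge b_f$.

Now let $m=b_f^6$ and $\beta=\beta_f(m)\le1/64$. Given $x_1,\ldots,x_m$, choose $u_i$ with $R(u_i)\le1$ and $\langle x_i,u_i\rangle=R^*(x_i)$. Put $l_i=(u_iu_i^T)^{1/2}$ and $r_i=(u_i^Tu_i)^{1/2}$. For a positive semidefinite $H$ of size $d$ or $p$, write $f(H)$ for $f$ applied to its $d$ largest eigenvalues. This is subadditive by Ky Fan's inequalities.

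Let $P_t$ project onto the span of all eigenvectors of $l_1,\ldots,l_m$ with eigenvalue greater than $t$, and set $L=\int_0^\infty P_t\,dt$. Then $L\succeq l_i$ for each $i$. The projections $P_t$ are nested, and the rank of $P_t$ is at most the number of entries greater than $t$ in the pooled list $\sigma(u_1),\ldots,\sigma(u_m)$. Hence the $d$ largest eigenvalues of $L$ are bounded by the $d$ largest entries of this list. These entries form a sum of $m$ disjointly supported vectors in the unit ball of $f$, so $f(L)\le\beta m$. Define
\[
H_1=\frac1m\sum_il_i+\frac{L}{\beta m},
\]
and define $H_2$ from the $r_i$ in the same way. Then $f(H_1),f(H_2)\le2$.

We apply \eqref{eq:nck} to $a_i=H_1^{1/2}x_iH_2^{1/2}$ and $z_i=H_1^{-1/2}u_iH_2^{-1/2}$, with inverses taken on the ranges. Note that $\langle a_i,z_i\rangle=R^*(x_i)$. We have $u_i=l_i^{1/2}O_ir_i^{1/2}$ for a contraction $O_i$, and $r_i\preceq\beta mH_2$. Therefore $u_iH_2^{-1}u_i^T\preceq\beta m\,l_i$, and $\sum_iz_iz_i^T\preceq\beta m^2I$. Likewise $\sum_iz_i^Tz_i\preceq\beta m^2I$. Horn's inequality gives, for every $x$,
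\[
\|H_1^{1/2}xH_2^{1/2}\|_{\tn}\le\sum_{j\le d}\sigma_j(x)\,\frac{\sigma_j(H_1)+\sigma_j(H_2)}2\le2R^*(x).
\]
Thus $\sum_iR^*(x_i)\le4\sqrt\beta\,m\,\E R^*(\sum_i\eps_ix_i)$, which implies \eqref{eq:cube}.
\end{proof}

\section{Background and Preliminaries}
\label{sec:prelim}
From now on, $G,G',Z,Z'$ and their indexed versions are standard Gaussian vectors in $\R^N$, and $\sim$ denotes equality in distribution.

\subsection{Gaussian width and thinned width}
For a compact symmetric set $T\subset\R^N$, let $h_T(x)=\sup_{v\in T}\langle v,x\rangle$ and $w(T)=\E h_T(G)$. By Jensen's inequality, the expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance.

\begin{defn}
An \emph{$\epsilon$-thinning} is a random linear map $A$ on $\R^N$ with $\|A\|_{\op}\le1$ and $\E AA^T\preceq\epsilon I$. The \emph{thinned width} is $w_\epsilon(T)=\sup_A\E h_T(AZ)$, where $A$ ranges over $\epsilon$-thinnings independent of $Z$.
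\end{defn}
For example, $A$ may keep each coordinate with probability $\epsilon$ and erase it otherwise.

\subsection{Sub-Gaussian random matrices}
For a real random variable, let $\|x\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|x|^q)^{1/q}$. For a random vector, let $\|X\|_{\psi_2}$ be the supremum of $\|\langle X,\theta\rangle\|_{\psi_2}$ over unit vectors $\theta$. We call a centered $X$ with covariance $\Sigma$ \emph{$\kappa$-sub-Gaussian}, where $\kappa\ge1$, if
\[
\|\langle X,\theta\rangle\|_{\psi_2}\le\kappa\langle\theta,\Sigma\theta\rangle^{1/2}\qquad\text{for all }\theta .
\]
In the isotropic case $\Sigma=I$, this is the assumption of \cite{chba16}. We write $S_n=n^{-1/2}\sum_{i\le n}X_i$ for i.i.d.\ copies $X_i$ of $X$. We need three known facts.

\medskip\noindent\textbf{Property 1} \cite[Theorem 1.1]{vanh25}: If $X$ is centered and $\|X\|_{\psi_2}\le\kappa$, then $\E\phi(X)\le\E\phi(C\kappa G)$ for every convex $\phi$.

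\medskip\noindent\textbf{Property 2} \cite[Proposition 3.3]{hust26}: Suppose that $X$ takes finitely many values and $\E\phi(X)\le\E\phi(G/2)$ for every convex $\phi$. Then $X$ and $G$ can be coupled so that $\E[G\mid X]=X$ and each conditional law of $G$ given $X$ has a log-concave density with respect to the standard Gaussian measure.

\medskip\noindent\textbf{Property 3} \cite{caff00}: A probability measure with such a density is the image of the standard Gaussian measure under a $1$-Lipschitz map.

\subsection{A Gaussian identity}
The following lemma trades a sub-Gaussian vector for a Gaussian vector with random covariance. Its proof takes the stochastic integral used in \cite{hust26} and completes it to a Brownian motion, a device of Maurey (see \cite{elle14}). Averaging the random covariances follows an idea of \cite{elmz20}.

\begin{lemm}
\label{lem:identity}
Let $X$ be centered with $\|X\|_{\psi_2}\le\kappa$, and let $K=C\kappa$ for a large universal $C\ge1$. There is a random matrix $D$ with $0\preceq D\preceq K^2I$ and $\E D=\Cov X$ such that, for every integer $t\ge1$,
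\begin{equation}
\label{eq:identity}
S_t+KG'\ \sim\ KG+\bar D^{1/2}Z .
\end{equation}
Here $\bar D$ is the average of $t$ i.i.d.\ copies of $D$, $G'$ is independent of $S_t$, and $Z$ is independent of $(G,\bar D)$. The vector $G$ may depend on $\bar D$.
\end{lemm}
\begin{proof}
Rescale so that $K=1$. By Property 1, $X$ is dominated by $G/2$ in the sense of Property 2. First let $t=1$, and let $X$ take finitely many values. By Properties 2 and 3, we can write $G=\Phi_X(B_1)$ with $\E[G\mid X]=X$, where each $\Phi_x$ is $1$-Lipschitz and $B$ is a Brownian motion independent of $X$. The Clark--Ocone formula gives
\[
G=X+\int_0^1\Gamma_s\,dB_s,\qquad\|\Gamma_s\|_{\op}\le1 .
\]
With another independent Brownian motion $B'$, define
\[
V=\int_0^1(I-\Gamma_s\Gamma_s^T)^{1/2}dB_s',\qquad G'=\int_0^1\Gamma_s\,dB_s+V,\qquad D=I-\int_0^1\Gamma_s\Gamma_s^T\,ds .
\]
By L\'evy's characterization, $G'$ is standard Gaussian conditionally on $X$. Conditionally on $(X,B)$, the vector $V$ has law $N(0,D)$. Since $X+G'=G+V$, we obtain \eqref{eq:identity}.

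A general $X$ is a limit of its conditional expectations on finite $\sigma$-fields, and these satisfy the same convex domination. The laws of the corresponding pairs $(G,D)$ are tight, so \eqref{eq:identity} passes to a subsequential limit. Comparing covariances gives $\E D=\Cov X$. For general $t$, add $t$ independent copies of the identity and divide by $\sqrt t$.
\end{proof}

\section{Lower Bounds with Sub-Gaussian Measurement and Noise}
\label{sec:lower}
We first reverse \eqref{eq:talagrand} up to an error term, the thinned width. We then bound this term by the cube index and deduce the bounds on $\lambda_n$.

\subsection{Bounding Gaussian width by sub-Gaussian sums}
The first step replaces $\kappa$ by a universal constant.

\begin{lemm}
\label{lem:reduce}
Let $X$ be isotropic and $\kappa$-sub-Gaussian. For some $n_0\le C\kappa^4$, there is a random vector $W$ coupled with $S_{n_0}$ such that $Y=\E[S_{n_0}\mid W]$ satisfies $\|Y\|_{\psi_2}\le C$ and $\Cov Y\succeq I/16$.
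\end{lemm}
\begin{proof}
Apply Lemma \ref{lem:identity} with $t=\lceil K^2\rceil$, and put $s=64t$ and $n_0=st$. By functional calculus, define $A=\min(\bar D,2)^{1/2}$ and $A'=(\bar D-2I)_+^{1/2}$. As $A^2+A'^2=\bar D$, the right side of \eqref{eq:identity} has the law of $KG+AZ+A'Z'$, where $Z$, $Z'$ and $(G,\bar D)$ are independent. We have $\E\bar D^2\preceq(1+K^2/t)I\preceq2I$. The inequality $\min(x,2)^{1/2}\ge(x-x^2/8)/\sqrt2$ for $x\ge0$ therefore gives $\E A\succeq I/2$.

We use the identity $s$ times, passing the Gaussian $G$ from each step to the next. Take independent copies $S^{(1)},\ldots,S^{(s)}$ of $S_t$ and an independent $G_0$. At step $j$, use fresh randomness to draw $(G_j,\bar D_j,Z_j,Z_j')$ from the conditional law of $(G,\bar D,Z,Z')$ given that $KG+AZ+A'Z'$ equals $S^{(j)}+KG_{j-1}$. By induction, each quadruple has the law of $(G,\bar D,Z,Z')$, and
\[
S^{(j)}=A_jZ_j+A_j'Z_j'+K(G_j-G_{j-1}).
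\]
Later quadruples depend on the $j$-th one only through $G_j$. Consequently,
\begin{equation}
\label{eq:indep}
(Z_j,Z_j')\text{ is independent of the collection }\{G_j,\ \bar D_j,\ \text{all later quadruples}\}.
\end{equation}
In particular, $W=s^{-1/2}\sum_jZ_j$ is standard Gaussian. Summing over $j$, we get
\[
S_{n_0}=V+V'+\frac{K(G_s-G_0)}{\sqrt s},\qquad V=\frac1{\sqrt s}\sum_jA_jZ_j,\quad V'=\frac1{\sqrt s}\sum_jA_j'Z_j' .
\]
By \eqref{eq:indep}, we may integrate out the pairs $(Z_j,Z_j')$ in increasing order of $j$. This gives
\[
\E[V'\mid W]=0,\qquad \E e^{\langle\theta,V\rangle}\le e^{\|\theta\|_2^2},\qquad \E VW^T=\E A .
\]
The first two relations and $K/\sqrt s\le1/8$ show that $\|Y\|_{\psi_2}\le C$. The first and third show that $\E\langle\theta,Y\rangle\langle\theta,W\rangle\ge1/2-1/4$ for unit $\theta$. By Cauchy--Schwarz, $\E\langle\theta,Y\rangle^2\ge1/16$.
\end{proof}

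\begin{theo}
\label{theo:reverse}
There is a universal constant $M\ge1$ with the following property. If $X$ is isotropic and $\kappa$-sub-Gaussian, $0<\epsilon\le1/2$ and $n\ge C\kappa^4\log(1/\epsilon)$, then every compact symmetric $T$ satisfies
\begin{equation}
w(T)\le M\,\E h_T(S_n)+M\,w_\epsilon(T).
\end{equation}
\end{theo}
\begin{proof}
Take $Y$ and $n_0$ from Lemma \ref{lem:reduce}. Let $t=\lfloor n/n_0\rfloor$, and let $\bar Y=t^{-1/2}\sum_{i\le t}Y_i$ for i.i.d.\ copies $Y_i$ of $Y$. By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\E h_T(\bar Y)\le\E h_T(S_{tn_0})\le\sqrt2\,\E h_T(S_n).
\end{equation}
Lemma \ref{lem:identity} applies to $Y$ with a universal $K$. It gives $\bar Y+KG'\sim KG+\bar D^{1/2}Z$ with $\E D\succeq I/16$.

Let $P$ be the spectral projection of $\bar D-\E D$ onto the eigenvalues below $-1/32$. All eigenvalues of this matrix are at least $-K^2$, so
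\begin{equation}
\label{eq:repair}
\bar D+K^2P\succeq I/32 .
\end{equation}
We claim that $P$ is an $\epsilon$-thinning. Let $\ell=\lceil\log(1/\epsilon)\rceil$. The assumption on $n$ ensures $t\ge(32eK^2)^2\ell$. Expand $(\bar D-\E D)^{2\ell}$ into words in the independent centered matrices $D_i-\E D$, each of norm at most $K^2$. A word in which some index occurs exactly once has mean zero. Every other word uses at most $\ell$ indices, so there are at most $\binom t\ell\ell^{2\ell}\le(et\ell)^\ell$ such words. Hence
\[
\E P\preceq32^{2\ell}\,\E(\bar D-\E D)^{2\ell}\preceq\Big(\frac{32^2eK^4\ell}{t}\Big)^{\ell}I\preceq\epsilon I ,
\]
as claimed.

Take an independent $Z'$ and condition on $(G,\bar D)$. By \eqref{eq:repair}, the Gaussian vector $\bar D^{1/2}Z+KPZ'$ has covariance at least $I/32$. Therefore
\begin{align*}
\sqrt{K^2+1/32}\ w(T)=\E h_T\big(KG+Z/\sqrt{32}\big)
&\le\E h_T\big(KG+\bar D^{1/2}Z\big)+K\,\E h_T(PZ')\\
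&\le\E h_T(\bar Y)+Kw(T)+Kw_\epsilon(T).
\end{align*}
Subtracting $Kw(T)$ and using \eqref{eq:jensen} completes the proof.
\end{proof}

\subsection{Bounding thinned width}
For coordinate thinnings, one can split the coordinates into about $1/\epsilon$ disjoint random groups, as in the classical argument for Rademacher series \cite{mapi76}. General thinnings do not commute. We replace disjointness by a telescoping product, of the kind used for sequential quantum measurements.

\begin{lemm}
\label{lem:thin}
If $j\ge1$ is an integer and $\epsilon=1/(2m_R^j)$, then $w_\epsilon(\Omega_R)\le2^{1-j}w(\Omega_R)$.
\end{lemm}
\begin{proof}
Let $A$ be an $\epsilon$-thinning and $m=m_R^j$. The matrix $H=\E(I-AA^T)^{1/2}$ satisfies $H\succeq(1-\epsilon)I$. Hence $J=(1-\epsilon)(I-AA^T)^{1/2}H^{-1}$ satisfies
\[
\E J=(1-\epsilon)I,\qquad AA^T+JJ^T\preceq I .
\]
Take i.i.d.\ copies $(A_i,J_i)$, and set $Q_0=I$, $Q_i=J_1\cdots J_i$ and $B_i=Q_{i-1}A_i$. Then
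\[
\sum_{i\le m}B_iB_i^T\preceq\sum_{i\le m}\big(Q_{i-1}Q_{i-1}^T-Q_iQ_i^T\big)\preceq I .
\]
Let $Z_1,\ldots,Z_m$ be independent of each other and of these matrices. Using the last display, and then \eqref{eq:amplify} with the symmetry of the $Z_i$, we obtain
\[
w(\Omega_R)\ge\E R^*\Big(\sum_{i\le m}B_iZ_i\Big)\ge\frac{2^j}m\sum_{i\le m}\E R^*(Q_{i-1}A_iZ_i).
\]
The matrix $Q_{i-1}$ is independent of $A_iZ_i$ and has mean $(1-\epsilon)^{i-1}I$, where $(1-\epsilon)^{i-1}\ge1/2$. By Jensen's inequality, each term of the last sum is at least $\frac12\E R^*(AZ)$.
\end{proof}

\subsection{Bounding regularization parameter $\lambda_n$}
\begin{theo}
\label{theo:main}
Let $R$ be any norm, and let the $X_i$ be i.i.d.\ copies of a $\kappa$-sub-Gaussian $X$ with covariance $\Sigma$. Let the $\omega_i$ be i.i.d., integrable and independent of the measurements. Put
\[
\Lambda_n=\frac{n\,w_\Sigma(\Omega_R)}{\sqrt{n+\kappa^4\log m_R}} .
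\]
\begin{enumerate}
\item[(a)] We have $\E R^*(\sum_{i\le n}\omega_iX_i)\ge c\,\E|\omega_1|\,\Lambda_n$. In particular, \eqref{eq:headline} holds.
\item[(b)] Suppose that $\E\omega_1^2=1$ and $\|\omega_1\|_{\psi_2}\le\tau$. If a deterministic $\lambda_n$ satisfies \eqref{eq:lambda} with probability at least $1-c(\kappa\tau)^{-4}$, then $\lambda_n\ge c\tau^{-4}\Lambda_n$.
\item[(c)] For every $R$ there is a nonzero $X$ with $\kappa=1$ such that $\E R^*(\sum_{i\le n}\omega_iX_i)\le C\Lambda_n$ for all $n$, whenever $\E\omega_1^2=1$.
\end{enumerate}
\end{theo}
\begin{proof}
(a) On the range of $\Sigma$, the vector $\Sigma^{-1/2}X$ is isotropic, and the norm $x\mapsto R^*(\Sigma^{1/2}x)$ satisfies \eqref{eq:cube} with $m=m_R$. So we may assume $\Sigma=I$. Fix a universal $j$ with $2^{1-j}M\le1/2$. Theorem \ref{theo:reverse} and Lemma \ref{lem:thin} give
\[
\E R^*\Big(\sum_{i\le n}X_i\Big)\ge\frac{\sqrt n\,w(\Omega_R)}{2M}\qquad\text{for }n\ge n_1\triangleq\lceil C\kappa^4\log m_R\rceil .
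\]
For $n<n_1$, apply this bound to $\lceil n_1/n\rceil$ groups of $n$ summands. The triangle inequality then gives the lower bound $c\,n\,w(\Omega_R)/\sqrt{n_1}$ for one group. This proves (a) for $\omega_i\equiv1$. In general, symmetrization and Jensen's inequality give
\[
\E R^*\Big(\sum_i\omega_iX_i\Big)\ge\frac12\E R^*\Big(\sum_i|\omega_i|\eps_iX_i\Big)\ge\frac{\E|\omega_1|}2\,\E R^*\Big(\sum_i\eps_iX_i\Big),
\]
and $\eps_iX_i$ is again $\kappa$-sub-Gaussian with covariance $\Sigma$.

(b) Suppose that \eqref{eq:lambda} fails with probability at most $\delta=c(\kappa\tau)^{-4}$. Let $\tilde X_i=X_i-X_i'$, where the $X_i'$ are independent copies. The contraction principle for tails \cite[Theorem 4.4]{leta91} says that multiplying the terms of a Rademacher series by numbers in $[-1,1]$ at most doubles the tail probabilities of its norm. As the $\tilde X_i$ are symmetric, it yields
\begin{equation}
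\label{eq:contract}
\P\Big(R^*\Big(\sum_ia_i\omega_i\tilde X_i\Big)>2\lambda_n\Big)\le4\delta
\end{equation}
whenever each $a_i\in[-1,1]$ is a function of $\omega_i$ and $R^*(\tilde X_i)$.

Let $\xi_i=\mathbf 1\{|\omega_i|\ge1/2\}$. The Paley--Zygmund inequality gives $\E\xi_1\ge\tau^{-4}/32$. Keeping only the first term in \eqref{eq:contract}, we get $\P(R^*(\tilde X_1)>4\lambda_n)\le128\tau^4\delta$. Define $\hat X_i=\tilde X_i\mathbf 1\{R^*(\tilde X_i)\le4\lambda_n\}$. If $c$ is small, Cauchy--Schwarz and the fourth moment bound show that the truncation removes at most $\Sigma$ from the covariance $2\Sigma$. Thus $\Cov\hat X_i\succeq\Sigma$, and $\hat X_i$ is $2\kappa$-sub-Gaussian.

Choosing the $a_i$ so that $a_i\omega_i\tilde X_i=\xi_i\hat X_i/2$, we see that $R^*(\sum_i\xi_i\hat X_i)$ exceeds $4\lambda_n$ with probability at most $4\delta\le1/24$. The summands are independent, symmetric and bounded in norm by $4\lambda_n$. Under these conditions, the Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.8]{leta91} gives $\E R^*(\sum_i\xi_i\hat X_i)\le C\lambda_n$. Part (a) bounds the same expectation from below by $c\tau^{-4}\Lambda_n$.

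(c) Let $m=m_R-1$. Since \eqref{eq:cube} fails, there are $x_1,\ldots,x_m$ of average dual norm $1$ such that $X=\sum_j\eps_jx_j$ has $\E R^*(X)<2$. By Khintchine's inequality, $X$ is $1$-sub-Gaussian. Jensen's inequality gives $R^*(x_j)<2$ for all $j$, so at least $m/3$ of the $x_j$ have dual norm at least $1/2$. For independent standard normal $g_j$, it follows that
\[
w_\Sigma(\Omega_R)=\E R^*\Big(\sum_jg_jx_j\Big)\ge\E\max_j|g_j|R^*(x_j)\ge c\sqrt{\log m_R}.
\]
Hence $\E R^*(\sum_i\omega_iX_i)\le2n\le Cn\,w_\Sigma(\Omega_R)/\sqrt{\log m_R}$. Replacing the signs by Gaussians bounds the same expectation by $\sqrt{\pi n/2}\,w_\Sigma(\Omega_R)$. The smaller of the two bounds is at most $C\Lambda_n$.
\end{proof}

\noindent\textbf{Remark:} The bound on $\alpha$ in \cite[Theorem 3]{chba16} comes from a two-sided isometry estimate on the set $\mathcal A$ of unit vectors in the error cone. Apply part (a) to the norm $\sup_{\Delta\in\mathcal A}|\langle\cdot,\Delta\rangle|+\eta\|\cdot\|_F$ and let $\eta\to0$. For isotropic $X$, Cauchy--Schwarz then gives
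\[
\E\sup_{\Delta\in\mathcal A}\Big(\frac1n\sum_{i\le n}\langle X_i,\Delta\rangle^2\Big)^{1/2}\ge\frac{c\,w(\mathcal A)}{\sqrt{n+\kappa^4\log(8dp)}} .
\]
If $w^2(\mathcal A)\ge C\kappa^4\log(8dp)$, keeping the left side below $2$ therefore requires $n\ge c\,w^2(\mathcal A)$.

\subsection{Bounding dual norm of isotropic measurements}
The construction in Theorem \ref{theo:main}(c) adapts the covariance to the norm. If the covariance is required to be the identity, the right geometric measure for one measurement is the following.

\begin{defn}
With $M$ from Theorem \ref{theo:reverse} and $\epsilon_0=(10^7M)^{-2}$, the \emph{lower width} of $\Omega_R$ is
\[
\underline w(\Omega_R)=\sup\big\{w(T)-Mw_{\epsilon_0}(T)\ :\ T\subseteq\Omega_R\text{ compact and symmetric}\big\}.
\]
\end{defn}
It is positive, because $w_\epsilon(T)\le\sqrt\epsilon\,w(T)$ when $T$ is a segment.

\begin{theo}
\label{theo:iso}
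Let $R$ be any norm. Every isotropic $\kappa$-sub-Gaussian $X$ satisfies $\E R^*(X)\ge c\kappa^{-2}\underline w(\Omega_R)$. Conversely, there is an isotropic $C$-sub-Gaussian $X$ with $R^*(X)\le C\underline w(\Omega_R)$ almost surely.
\end{theo}
\begin{proof}
The first claim follows from Theorem \ref{theo:reverse} with $\epsilon=\epsilon_0$ and $n=\lceil C\kappa^4\rceil$, since $\E h_T(S_n)\le\sqrt n\,\E R^*(X)$ for $T\subseteq\Omega_R$.

For the converse, we produce a sub-Gaussian law by a minimax argument, in the spirit of \cite{dgln19}. Put $L=\underline w(\Omega_R)$, $b=10^5$ and $a=2bM$. For unit $\theta$, define
\[
\phi_\theta(y)=\exp\big(\langle\theta,y\rangle^2/(4a^2)\big)-1+100\langle\theta,y\rangle^2 .
\]
Let $\phi$ be a finite convex combination of these functions, and let $\psi$ be the seminorm with unit ball $\{\phi\le1\}$. Convexity gives $\psi\le1+\phi$. Every $\epsilon_0$-thinning $A$ satisfies $\E\phi(aAZ)\le\sqrt2-1+100a^2\epsilon_0\le1$, so $\E\psi(AZ)\le2/a$. The seminorm
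\[
h(x)=\min_u\big\{R^*(u)+bL\psi(x-u)\big\}
\]
is at most $R^*$, so it equals $h_T$ for a compact symmetric $T\subseteq\Omega_R$. It is also at most $bL\psi$. The definition of $L$ therefore gives $\E h(G)\le L+2MbL/a=2L$. By Markov's inequality, outside an event of probability $2/b$ there is a $u$ with $R^*(u)\le bL$ and $\phi(G-u)\le1$. We select the one of least Euclidean norm.

Let $\mathcal K$ be the set of pairs $(F,\chi)$ of measurable functions of $G$ with $R^*(F)\le bL$, $0\le\chi\le1$ and $\E\chi\le2/b$. It is convex and weakly compact in $L_2$. Taking $(F,\chi)=(0,1)$ on the exceptional event and $(u,0)$ elsewhere shows that
\[
\min_{(F,\chi)\in\mathcal K}\E\phi\big((1-\chi)G-F\big)\le1\qquad\text{for every }\phi .
\]
This functional is finite and affine in $\phi$, and it is convex and weakly lower semicontinuous in $(F,\chi)$. By the minimax theorem \cite{fan53}, a single pair works for all $\phi_\theta$. For this pair, $Y=(1-\chi)G-F$ satisfies $\|Y\|_{\psi_2}\le C$ and $\E\langle\theta,Y\rangle^2\le1/100$. Also $\E\chi^2\langle\theta,G\rangle^2\le\sqrt{6/b}\le1/100$. Thus, for a universal $C_1$,
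\[
R^*(F)\le bL,\qquad\|F\|_{\psi_2}\le C_1,\qquad\E\langle\theta,F-G\rangle^2\le1/25\quad\text{for unit }\theta .
\]

It remains to correct the covariance. Let $\mathcal S$ be the set of covariances of symmetric random vectors $V$ with $R^*(V)\le bL$ and $\|V\|_{\psi_2}\le C_1$. Mixing the laws shows that $\mathcal S$ is convex. For any orthogonal projection $P$, the vector $\E[F\mid PG]$ multiplied by an independent sign is such a $V$. Its covariance is within $2/5+1/25=11/25$ of $P$ in operator norm.

If $I/2\notin\mathcal S$, there is a symmetric $B\ne0$ with $\tr B(S-I/2)\le0$ for all $S\in\mathcal S$. Let $P$ project onto the positive eigenspaces of $B$. The covariance $S$ just constructed satisfies $\tr B(S-I/2)\ge(1/2-11/25)\|B\|_{\tn}>0$, a contradiction. So some admissible $V$ has covariance $I/2$, and we take $X=\sqrt2\,V$.
\end{proof}

For unitarily invariant norms, isotropy removes the logarithmic loss altogether. Let $\nu$ be the largest constant with $f\ge\nu\|\cdot\|_1$, that is, $1/\nu=f^*(1,\ldots,1)$. The next bound matches Theorems 6 and 7 of \cite{chba16} for every $n$.

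\begin{theo}
\label{theo:unitary}
In the setting of Theorem \ref{theo:main}, let $R=f\circ\sigma$ and $\Sigma=I$. Then parts (a) and (b) hold with $\Lambda_n$ replaced by
\[
\frac{n}{\sqrt{n+\kappa^4}}\cdot\frac{\sqrt d+\sqrt p}{\nu}.
\]
\end{theo}
\begin{proof}
Averaging $\sigma(x)$ over permutations gives $R^*(x)\ge\|x\|_{\tn}/(d\nu)$. The trace norm is dual to the operator norm, whose gauge $\|\cdot\|_\infty$ has block index $2$. By Theorem \ref{theo:block}, the cube index $m_{\op}$ is at most $64$. Moreover, $\E\|G\|_{\tn}\ge(\E\|G\|_F)^2/\E\|G\|_{\op}\ge c\,d\sqrt p$. The claim follows by applying Theorem \ref{theo:main} to the operator norm.
\end{proof}

\section{Examples}
\label{sec:example}
We now treat $\kappa$ and $\tau$ as constants and take centered noise of unit variance. For isotropic measurements, Markov's inequality shows that a deterministic $\alpha$ valid with probability at least $1/2$ is at most $2n$. By Theorem \ref{theo:main}(b), any deterministic error bound obtained from \eqref{eq:gds} with high probability is therefore at least
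\begin{equation}
c\,\Psi_R(\Theta^*)\cdot\frac{w(\Omega_R)}{\sqrt{n+\log m_R}} .
\end{equation}
This is a limit on the guarantee \eqref{eq:gds}; the actual error of the GDS may be smaller. We evaluate the quantities above for the two norms studied in \cite{chba16}.

\subsection{Trace norm}
Here $f=\|\cdot\|_1$, and we assume that $\Theta^*$ has rank $r$ with $1\le r\le d/2$.

\medskip\noindent\textbf{Restricted compatibility constant:} For a vector in the descent cone of $f$ at $\sigma^*$, let $a$ be the $\ell_1$ norm of its first $r$ entries and $b$ that of the rest. Then $b\le a$, and its ratio of norms is at most $(a+b)/\sqrt{a^2/r+b^2/(d-r)}$. This is largest at $a=b$, where it is attained by a vector that is constant on each of the two blocks. Lemma \ref{lem:compat} gives $\Psi_{\tn}(\Theta^*)=2\sqrt{r(1-r/d)}$, in place of the bound $4\sqrt r$ in \cite{chba16}.

\medskip\noindent\textbf{Isotropic measurements:} Since $\nu=1$, Theorem \ref{theo:unitary} forces $\lambda_n\ge c\sqrt{np}$ for every ensemble. The guarantee cannot fall below order $\sqrt{rp/n}$.

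\medskip\noindent\textbf{General covariance:} We have $\beta_f(m)=\min\{1,d/m\}$, so $b_f=2d$. The largest saving relative to $\sqrt n\,w_\Sigma(\Omega_R)$ is of order $\sqrt{1+\log(2d)/n}$, whatever the value of $p$. A diagonal matrix of independent signs attains it.

\subsection{Spectral $k$-support norm}
The gauge of this norm \cite{mcps14} is the $k$-support norm, which satisfies \cite{arfs12}
\[
\max\big\{\|v\|_2,\|v\|_1/\sqrt k\big\}\le f(v)\le\sqrt2\max\big\{\|v\|_2,\|v\|_1/\sqrt k\big\}.
\]
It equals $\|v\|_2$ on $k$-sparse vectors, and $f^*(v)$ is the $\ell_2$ norm of the $k$ entries of $v$ that are largest in magnitude.

\medskip\noindent\textbf{Isotropic measurements:} Since $\nu=1/\sqrt k$, every ensemble requires $\lambda_n\ge c\sqrt{nkp}$. As $\Psi_R\ge1$, the guarantee cannot fall below order $\sqrt{kp/n}$.

\medskip\noindent\textbf{General covariance:} Disjoint blocks of $k$ equal entries show that $\beta_f(m)=1$ for $m\le d/k$. On the other hand, $\|\cdot\|_2\le f\le\sqrt{2d/k}\,\|\cdot\|_2$ implies $\beta_f(m)\le\sqrt{2d/(km)}$. Hence $d/k<b_f\le\lceil8d/k\rceil$, and Theorem \ref{theo:block} gives $\log m_R\asymp\log(2d/k)$. The largest saving is of order $\sqrt{1+\log(2d/k)/n}$. When $k$ is proportional to $d$, the width bound is sharp for all sub-Gaussian measurements, all covariances and all sample sizes.

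\section{Conclusions}
\label{sec:conc}
We have reversed the sub-Gaussian comparison inequality that underlies the analysis of the GDS, with the optimal loss $\sqrt{\log m_R}$ for each norm. This determines how far the regularization parameter can be lowered while the true matrix remains feasible. For unitarily invariant norms, the loss can be read off the symmetric gauge, and it is only a constant under isotropy. The dependence on $\kappa$ remains open. Our bound \eqref{eq:headline} has the factor $\kappa^2$, while multiplying the example of Theorem \ref{theo:main}(c) by $\kappa$ times an independent Bernoulli variable of mean $\kappa^{-2}$ shows that a factor $\kappa$ is necessary.

\end{document}
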